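# Exact Regret of Functional Bayesian Optimisation Without a Finite Effective Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal regret of functional Bayesian optimisation, including its leading constant. The objective is a non-concave Gaussian random functional with an isotropic covariance $K$ on $L_2$. Beliefs about good functions enter through a second covariance $\kappa$, of infinite rank, which sets the prior mean. When $K$ has smoothness above $2$, the smallest expected regret of any algorithm is asymptotic to an explicit sum over the eigenvalues of $\kappa$, and $K$ affects it through a single number. A sequential subspace search followed by one shrunken Newton step attains this value. The smoothness threshold is sharp: below $2$ there are covariances for which every algorithm has regret at least $T/\mathrm{polylog}\,T$ over $T$ evaluations.

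## 1 Introduction

A heating schedule, a wing profile and a learning-rate schedule are all functions, and testing one is slow and noisy. Function space is too large to search blindly. The experimenter, however, usually knows roughly how smooth a good design should be. We ask how much this knowledge is worth.

Functional Bayesian optimisation was developed by Vien et al. (2018) and Vellanki et al. (2019). Our starting point is Shilton et al. (2020), who separate two covariances: $\kappa$ describes plausible solutions, and $K$, built from the $L_2$ distance, describes the objective. They search a sequence of subspaces drawn from $\kappa$, extending REMBO (Wang et al. 2016) and LineBO (Kirschner et al. 2019). Their bound requires the objective to vary along only finitely many directions, and its rate does not involve $\kappa$. Later work learns the subspace (Kundu and Wycoff 2025) or studies random-direction descent in Hilbert space (Peixoto et al. 2025). To our knowledge even the order of the optimal regret was unknown.

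Let $\lambda_j$ be the eigenvalues of $\kappa$, $\sigma^2$ the noise variance, and $c$ the variance of a directional derivative under $K$. Define
$$
\psi_T(\lambda)=\begin{cases}\sigma\sqrt T-\dfrac{\sigma^2}{2\lambda},&\lambda>\sigma/\sqrt T,\\[4pt] T\lambda/2,&\lambda\le\sigma/\sqrt T,\end{cases}
\qquad \Psi_T=\sum_{j\ge1}\psi_T(c\lambda_j).\tag{1}
$$
Theorem 1 shows that the optimal expected regret is $(1+o(1))\Psi_T$ whenever $K$ has smoothness above $2$. Theorem 2 shows that below this threshold a polynomial rate of convergence can be impossible.

Two ideas drive the upper bound. First, the objective is as regular at its maximiser as at a fixed point, with constants independent of dimension. Second, translation symmetry lets us count the regions that compete with the maximiser. Together these make the expected cost of global search negligible. For the lower bound we reveal all of the objective except its gradient in the high-frequency directions, and show that learning this gradient already costs $\Psi_T$.

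### 1.1 Notation

On $\ell_2$ the norm is $\|\cdot\|$, the standard basis is $\mathbf e_j$, and $\mathbb B_R$ is the centred ball of radius $R$. We identify $\mathbb R^k$ with the span of $\mathbf e_1,\dots,\mathbf e_k$. The projection onto it is $P_k$, and $Q_k=I-P_k$. We write
$$\Lambda_k=\sum_{j>k}\lambda_j,\qquad |u|_\lambda^2=\sum_j\lambda_ju_j^2.$$
For a random variable, $\|\cdot\|_2$ is the root mean square. Constants $C$ may depend on $K,\kappa,\sigma$, but not on $T$ or on a truncation dimension. $\tilde O$ hides powers of $\log T$.

## 2 Problem Statement

Let $\kappa$ be a continuous covariance on a compact set $\mathbb A$. Its eigenvalues are $\lambda_1\ge\lambda_2\ge\dots>0$, its eigenfunctions are $\mathfrak h_j$, and its reproducing kernel Hilbert space is $\mathcal H_\kappa$. We assume
$$\textstyle\sum_j\lambda_j^\alpha<\infty\quad\text{for some }\alpha\in(0,1).\tag{2}$$
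This holds for all Matérn and squared exponential (SE) covariances on a cube.

By Schoenberg (1938), the continuous stationary isotropic covariances on $L_2(\mathbb A)$ are
$$K(\mathfrak g,\mathfrak g')=\int_{[0,\infty)} e^{-\xi\|\mathfrak g-\mathfrak g'\|_{L_2}^2/2}\,\rho(d\xi),\tag{3}$$
with $\rho$ a finite measure. We assume $c=\int\xi\,d\rho\in(0,\infty)$, and call $K$ **$\nu$-smooth** if $\int\xi^\nu d\rho<\infty$. The SE and rational quadratic covariances are $\nu$-smooth for all $\nu$. The Matérn-$\nu_0$ covariance is $\nu$-smooth for $\nu<\nu_0$.

The objective is
$$f(\mathfrak g)=G(\mathfrak g)-\tfrac12\|\mathfrak g\|_{\mathcal H_\kappa}^2,\qquad G\sim\mathcal{GP}(0,K),\qquad \mathfrak g\in\mathcal H_\kappa.\tag{4}$$
An algorithm knows the model and $T$, and may be randomised. It chooses $\mathfrak g_1,\dots,\mathfrak g_T$ adaptively and observes each $f(\mathfrak g_t)$ with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. We study
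$$R_T=\sum_{t\le T}\big(\max f-f(\mathfrak g_t)\big),\qquad R_T^*=\inf_{\text{algorithms}}\mathbb E R_T.$$

The prior mean in (4) is our way of making the experimenter's belief precise. Shilton et al. posit a zero-mean objective on an $L_2$ ball and, separately, a Gaussian law for its maximiser. Some link between the two is needed. Along an orthogonal sequence of constant norm, the values of $G$ are a common term plus i.i.d. Gaussians. So $G$ is unbounded on every $L_2$ ball, and has neither a maximiser nor a finite effective dimension.

Under (4), functions that are implausible under $\kappa$ are expected to perform badly. When $\nu>2$, the maximiser then has a bounded density with respect to the Gaussian process with eigenpairs $(c\lambda_j^2,\mathfrak h_j)$; see the remark after Lemma 3.

## 3 Background

### 3.1 Gaussian Processes

We use the following facts (Marcus and Shepp 1972; Ledoux and Talagrand 1991; Adler and Taylor 2007). Here $X,Y$ are centred separable Gaussian processes and $\mu$ is deterministic.

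- **Comparison.** If $\|X_u-X_v\|_2\le\|Y_u-Y_v\|_2$ for all $u,v$, then $\mathbb E\sup(\mu+X)\le\mathbb E\sup(\mu+Y)$. If also $Y$ is continuous on a compact metric space, then $X$ has a continuous version.
- **Concentration.** Suppose $\operatorname{Var}X_u\le b^2$ for all $u$. Then $\sup(\mu+X)$, if finite, has variance at most $b^2$. It deviates from its mean by $y$ with probability at most $2e^{-y^2/2b^2}$.
- **Entropy.** Let $N(y)$ be the covering number at radius $y$ for $\|X_u-X_v\|_2$. Up to universal constants, $\sup_y y\sqrt{\log N(y)}\lesssim\mathbb E\sup X\lesssim\int_0^\infty\sqrt{\log N(y)}\,dy$.

### 3.2 Standard Bayesian Optimisation

In fixed dimension GP-UCB has regret $\tilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain (Srinivas et al. 2010). Quadratic growth at the maximiser gives $\tilde O(\sqrt T)$ for sufficiently smooth kernels (Scarlett 2018, in one dimension; Iwazaki 2025). These sharper bounds hold on a high-probability event and have constants depending on the sample path. Iwazaki notes that they do not bound the expected regret.

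Information gain cannot give a polynomial rate here. Take $K$ Matérn and $\lambda_j\asymp j^{-p}$. The unit ball of $\mathcal H_\kappa$ contains $T$ functions, in the span of $O(\log T)$ eigenfunctions, that are separated in $L_2$ by $\varrho=(\log T)^{-C}$. The part of (3) with $\xi\ge4\varrho^{-2}\log T$ is nearly diagonal on them and has mass at least $1/\mathrm{polylog}\,T$. Hence $\gamma_T\ge T/\mathrm{polylog}\,T$.

A cost of order $\sqrt T$ per direction is familiar from linear and quadratic bandits (Rusmevichientong and Tsitsiklis 2010; Shamir 2013; Zhang et al. 2025). Singhvi et al. (2026) find exact constants for high-dimensional linear contextual bandits. Formula (1) is in the spirit of Pinsker's (1980) exact risk for estimation.

## 4 Method

The algorithm divides the eigenfunctions of $\kappa$ into a short *head* and a long *tail*. An outer loop searches the head by successive elimination on grids, as Scarlett (2018) does in one dimension. An inner loop optimises over the affine tail subspace through each grid point. Once a single well-conditioned region remains, one Newton step produces the final design.

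### 4.1 Modelling the Objective

Write $\mathfrak g=\sum_j\sqrt{\lambda_j}u_j\mathfrak h_j$ with $u\in\ell_2$. Then (4) becomes
$$F(u)=W(u)-\tfrac12\|u\|^2,\qquad \mathbb E\,W(u)W(v)=\int e^{-\xi|u-v|_\lambda^2/2}\rho(d\xi).$$
Replacing $\lambda_j$ by $c\lambda_j$ and $\xi$ by $\xi/c$ leaves $W$ unchanged. We therefore **take $c=1$** in the algorithm and in the proof of Theorem 1. We may also take $2<\nu\le3$, and we put $\beta=(\nu-2)/2$.

### 4.2 The Algorithm

Let $\theta>0$ be a small constant depending only on $\alpha$ and $\beta$. Set
$$
\begin{gathered}
L=\log T,\quad \omega=T^\theta,\quad d=\#\{j:\lambda_j>\sigma/\sqrt T\},\quad \epsilon=d/\sqrt T,\quad k=\min(d,\lceil L^\alpha\rceil),\\
M=1+L\sqrt{\Lambda_0},\quad A=72Mk,\quad m=\min\{i:\Lambda_i\le\omega^{-20}\},\quad \tau=(m\omega^{11})^{-1/\beta},\quad\delta=\omega^2\sqrt\epsilon.
\end{gathered}
$$
The algorithm works in $\mathbb R^d$. We write $u=(x,z)$, with head $x\in\mathbb R^k$ and tail $z$. Below, $\hat F$ denotes an average of fresh evaluations.

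**Algorithm 1.** Start with the single survivor $0$. For $s=1,2,\dots$, set $r=2^{1-s}M$ and proceed as follows.

1. **Candidates.** Shift the grid $r\mathbb Z^k$ uniformly at random. The candidates are the grid points within $\ell_\infty$ distance $2r$ of a survivor's head. Each inherits the tail of one such survivor.
2. **Inner loop.** For each candidate $u$, repeat $\lceil L\rceil$ times the simultaneous update
$$u_j\leftarrow u_j+\frac{\hat F(u+r\mathbf e_j)-\hat F(u-r\mathbf e_j)}{2r},\qquad k<j\le d.$$
Then compute its score $\hat F(u)$. Each average uses $\lceil dL^2/r^4\rceil$ evaluations.
3. **Elimination.** The new survivors are the candidates scoring within $(Mk+3)r^2$ of the best.
4. **Test** (only if $r\le\omega\sqrt\epsilon$). Pick a survivor $u^0$. Let $\hat H$ be the $d\times d$ identity with its leading $m\times m$ block replaced by the symmetric matrix with entries, for $i\le j\le m$,
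$$-\tau^{-2}\big[\hat F(u^0+\tau\mathbf e_i+\tau\mathbf e_j)-\hat F(u^0+\tau\mathbf e_i)-\hat F(u^0+\tau\mathbf e_j)+\hat F(u^0)\big].$$
Each average uses $\lceil\tau^{-6}\rceil$ evaluations. The test passes if the surviving heads have $\ell_\infty$ diameter at most $\omega r$ and $\hat H\succeq\omega^{-5}I$. If it passes, take the final step. If it fails and $r\le\sqrt\epsilon$, play $u^0$ for all remaining rounds.

**Final step.** Use coordinates $w=\hat H^{1/2}u$, and let $w^0$ correspond to $u^0$. Put $a_j=1$ for $j\le m$, and $a_j=1-\sigma/(\lambda_j\sqrt T)$ for $m<j\le d$. Estimate the $j$th derivative by the central difference $\hat D_j$ at $w^0\pm\delta\mathbf e_j$, using $\lceil a_j\sigma\sqrt T/(2\delta^2)\rceil$ evaluations on each side. For all remaining rounds play
$$\hat w_j=a_j(w_j^0+\hat D_j).$$

The algorithm stops whenever its budget is spent. Any requested point $u$ with $\|u\|>T$ is replaced by $0$.

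## 5 Convergence Analysis

All statements are for large $T$. When analysing Algorithm 1, $u^*$ is the maximiser of $F$ on $\mathbb R^d$ and $\Delta(u)=F(u^*)-F(u)$. For a head $x$, let $u(x)=(x,z(x))$ maximise $F$ over the tail, and put $\bar\Delta(x)=\Delta(u(x))$.

The following pointwise property takes the place of finite effective dimension. The constant $C_0$ is fixed in Lemma 4.

**Definition 1.** A point $u\in\mathbb R^d$ is *regular* if, for all $j\le d$ and $v\in\mathbb R^d$:

- (R1) $|\partial_jW(u)|\le L\sqrt{\lambda_j}$ and $|\partial_jW(u+v)-\partial_jW(u)|\le L\sqrt{\lambda_j}\|v\|$;
- (R2) $|\partial_jW(u+v)-\partial_jW(u)|\le C_0\sqrt{\lambda_j}\|v\|$ if $P_kv=0$;
- (R3) $|\partial_jW(u+v)-\partial_jW(u)-\partial_v\partial_jW(u)|\le L\sqrt{\lambda_j}\|v\|^{1+\beta}$ if $\|v\|\le1$.

At a regular point, $F(u+v)\ge F(u)+\langle\nabla F(u),v\rangle-M\|v\|^2/2$. Maximising over $v$ gives $\|\nabla F(u)\|^2\le2M\Delta(u)$, and so
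$$\Delta(u+v)\le2\Delta(u)+M\|v\|^2.\tag{5}$$

### 5.1 Inner-Loop Convergence

Call an average *accurate* if its error is at most $L/(8\sigma)$ standard deviations.

**Lemma 1.** Suppose the inner loop starts at $(x,z)$ with $\Delta(x,z)\le Ar^2$, that $u(x)$ is regular, and that all its averages are accurate. Then:

- it ends within distance $r$ of $u(x)$;
- its score lies in $[F(u(x))-2r^2,\,F(u(x))+r^2]$;
- the sum of $\Delta$ over its evaluations is $\tilde O(d^2/r^2)$.

*Proof.* Since $k\to\infty$, we have $C_0\sqrt{\Lambda_k}\le1/8$. The tail gradient of $F$ vanishes at $u(x)$. For a tail vector $v$, (R2) therefore gives
$$\tfrac14\|v\|^2\le\Delta(u(x)+v)-\bar\Delta(x)\le\|v\|^2.\tag{6}$$
In particular the initial error is at most $2\sqrt A\,r$.

If the current error is $v$, the noiseless update replaces $v_j$ by
$$\frac1{2r}\int_{-r}^r\big[\partial_jW(u(x)+v+y\mathbf e_j)-\partial_jW(u(x))\big]dy.$$
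By (R2) this vector has norm at most $(\|v\|+r)/8$. Each average has error at most $r^2/(8\sqrt d)$, so noise adds at most $r/8$. The new error is at most $\|v\|/8+r/4$. Iterating and applying (6) proves the first two claims. There are $\tilde O(d^2/r^4)$ evaluations, each with $\Delta=O(Ar^2)$. ∎

### 5.2 Outer-Loop and Overall Convergence

**Theorem 1.** Let $\kappa$ satisfy (2), and let $K$ be $\nu$-smooth for some $\nu>2$. Then
$$R_T^*=(1+o(1))\sum_{j\ge1}\psi_T(c\lambda_j),$$
and Algorithm 1 attains this value. In particular $R_T^*=O(T^{(1+\alpha)/2})$.

*Proof.* See Supplementary B and C. The last claim follows from $\psi_T(\lambda)\le(T\lambda)^\alpha(\sigma\sqrt T)^{1-\alpha}$. ∎

The formula is explained by the identity
$$2\psi_T(\lambda)=\min_{y\ge0}\Big[y+\frac{T}{1/\lambda+y/\sigma^2}\Big].\tag{7}$$
Perturbations of total squared size $y$ in one coordinate cost $y/2$ and buy precision $y/\sigma^2$. Half of the remaining posterior variance is then paid in every round. Theorem 1 says that multiple local maxima, unknown curvature and interactions between coordinates add nothing to leading order.

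**Theorem 2.** Let $\lambda_j\asymp j^{-p}$ with $p>1$. For every $\nu<2$ there are a $\nu$-smooth $K$ with $0<c<\infty$, and a constant $C$, such that for all large $T$
$$R_T^*\ge T(\log T)^{-C}.$$

*Proof.* See Supplementary D. ∎

This failure requires infinite dimension. On a fixed finite-dimensional subspace the same objectives are Hölder continuous, so grid search already converges at a polynomial rate.

## 6 Examples

If $c\lambda_j\sim Bj^{-p}$, then summing (1) gives
$$R_T^*\sim\frac{p^2}{p^2-1}\,B^{1/p}\sigma^{1-1/p}\,T^{(p+1)/(2p)}.$$
The table covers the three beliefs used by Shilton et al., on $[0,1]$ with unit variance and length-scale $\ell$. The eigenvalue asymptotics are classical (Widom 1963, 1964).

| Belief $\kappa$ | Eigenvalues | Optimal regret, up to $1+o(1)$ |
|---|---|---|
| Matérn-1/2 | $\lambda_j\sim2/(\ell\pi^2j^2)$ | $\frac4{3\pi}(2c\sigma/\ell)^{1/2}\,T^{3/4}$ |
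| Matérn-3/2 | $\lambda_j\sim12\sqrt3/(\ell^3\pi^4j^4)$ | $\frac{16}{15\pi}(12\sqrt3\,c\sigma^3/\ell^3)^{1/4}\,T^{5/8}$ |
| SE | $\log(1/\lambda_j)\sim j\log j$ | $\sigma\sqrt T\,\log T/(2\log\log T)$ |

## 7 Conclusion

Functional Bayesian optimisation does not need a finite effective dimension. Above smoothness $2$, the optimal regret is determined by the spectrum of the experimenter's covariance, the noise level and the slope variance $c$. Below smoothness $2$, no general polynomial guarantee exists.

The results are asymptotic and assume a known horizon and model, and Algorithm 1 is not tuned for small budgets. The covariances in Theorem 2 are specially constructed SE mixtures. The boundary $\nu=2$ and Matérn objectives with $\nu_0\le2$ remain open.

## Supplementary A: Preliminary Results

Let $\zeta\sim\mathcal N(0,\operatorname{diag}\lambda)$, independent of $W$. Suppose a centred Gaussian process satisfies $\|X(u)-X(v)\|_2\le b|u-v|_\lambda$ on $\mathbb B_R$. Comparison with $b\langle\zeta,u\rangle$ shows that $X$ is $|\cdot|_\lambda$-continuous there, and that
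$$\mathbb E\sup_{\mathbb B_R}|X-X(0)|\le2bR\sqrt{\Lambda_0}.\tag{8}$$

We have $\|W(u)-W(v)\|_2^2=D(|u-v|_\lambda^2)$, where $D$ is concave, $D(0)=0$ and $D'(0)=1$. So (8) applies to $W$. Summing over dyadic radii and using concentration shows that $\sup_u|W(u)|/(1+\|u\|)^{3/2}$ has all moments. On balls, $|\cdot|_\lambda$ metrises the weak topology. Hence $F$ is weakly upper semicontinuous on balls and attains its maximum.

The next lemma rests on what physicists call statistical tilt symmetry (Schulz et al. 1988).

**Lemma 2.** Work on $\ell_2$ or on a coordinate subspace, and let $\Phi(h)=\max_u[F(u)+\langle h,u\rangle]$.

(a) The process $\Phi(h)-\|h\|^2/2$ is stationary.

(b) Almost surely the maximiser $u^*$ is unique, and there are finite random $C_j$ with $(u_j-u_j^*)^2\le C_j(F(u^*)-F(u))$ for all $u$.

(c) $\mathbb E(u_j^*)^2\le\lambda_j$.

(d) $\mathbb E\max_{\ell_2}F-\mathbb E\max_{\mathbb R^n}F\le\Lambda_n/2$. The maximisers on $\mathbb R^n$ converge in norm to the maximiser on $\ell_2$, almost surely.

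*Proof.* (a) The process equals $\max_u[W(u+h)-\|u\|^2/2]$.

(b) The convex function $y\mapsto\Phi(y\mathbf e_j)$ has a second-order expansion almost everywhere. By (a) and Fubini, it almost surely has one at $0$. Its derivative there is the $j$th coordinate of every maximiser, which gives uniqueness. It also grows at most quadratically, so $\Phi(y\mathbf e_j)\le\Phi(0)+yu_j^*+C_jy^2/4$ for all $y$. Thus $F(u^*)-F(u)\ge y(u_j-u_j^*)-C_jy^2/4$. Now optimise over $y$.

(c) Multiply $\lambda_j$ by $1+y$, where $y>0$. After rescaling coordinate $j$, the new maximum is $\max_u[F(u)+\frac{y}{2(1+y)}u_j^2]$. Since $D'\le1$, the new field has increments no larger than those of $W(u)+\sqrt y\,\zeta_ju_j$. Comparison and (a) give
$$\frac y{2(1+y)}\mathbb E(u_j^*)^2\le\frac{y\lambda_j}2.$$
Let $y\to0$.

(d) Compare $W(u)$ with $W(P_nu)+\langle Q_n\zeta,u\rangle$ to get the inequality. The maximisers on $\mathbb R^n$ are bounded, and their values are at least $F(P_nu^*)\to F(u^*)$. By uniqueness they converge weakly to $u^*$. Both $F$ and $W$ converge along them, so their norms converge too. ∎

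From here to the end of Supplementary C, $\nu>2$. Write each Gaussian in (3) as a characteristic function and use $|e^{iy}-1|^2\le4|y|^{2(\nu-2)}$. This gives
$$
\begin{gathered}
\|\partial_jW(u)\|_2=\sqrt{\lambda_j},\qquad\|\partial_v\partial_jW(u)\|_2\le C\sqrt{\lambda_j}\,|v|_\lambda,\\
\|\partial_v\partial_jW(u)-\partial_v\partial_jW(0)\|_2\le C\sqrt{\lambda_j}\,|v|_\lambda|u|_\lambda^{2\beta}.
\end{gathered}\tag{9}
$$
By Kolmogorov's criterion, $W$ is $C^2$ on each $\mathbb R^n$. By (8) and concentration, $\sum_j\mathbb E\sup_{\mathbb B_R}|\partial_jW|^2<\infty$, so $W$ is $C^1$ on $\ell_2$.

The next proof adapts the Alexandrov–Bakelman–Pucci contact-set argument.

**Lemma 3.** Let $\mathbb V\subseteq\mathbb R^n$ be spanned by the coordinates in a set $J$, and fix $x\in\mathbb R^n$ orthogonal to $\mathbb V$. Let $u^\circ$ maximise $F$ on $x+\mathbb V$. For every non-negative measurable functional $\Xi$ of the field on $\mathbb R^n$,
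$$\mathbb E\,\Xi(W(u^\circ+\cdot))\le\mathbb E\big[\Xi(W)\,e^{-\sum_{j\in J}\partial_j^2W(0)}\big]\le C\|\Xi(W)\|_2,$$
with $C$ independent of $n$ and $J$.

*Proof.* By stationarity take $x=0$. For $h\in\mathbb V$, let $u^\circ(h)$ maximise $W(u)-\|u-h\|^2/2$ on $\mathbb V$. The law of $W(u^\circ(h)+\cdot)$ does not depend on $h$.

The map $u\mapsto u-\nabla_JW(u)$ sends $u^\circ(h)$ to $h$. Its derivative $I-\nabla_J^2W$ is positive semidefinite there, so its Jacobian is at most $e^{-\operatorname{tr}\nabla_J^2W}$. Average over $h$ in a unit cube $\mathbb U\subset\mathbb V$. By the area formula, the left side is at most
$$\mathbb E\int_{\mathbb V}\mathbf 1\{u-\nabla_JW(u)\in\mathbb U\}\,\Xi(W(u+\cdot))\,e^{-\operatorname{tr}\nabla_J^2W(u)}\,du.$$
For each $u$, stationarity lets us replace $W(u+\cdot)$ by $W$. The indicator becomes $\mathbf 1\{u-\nabla_JW(0)\in\mathbb U\}$, which integrates to $1$. This proves the first inequality.

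By (9), the exponent is a centred Gaussian with standard deviation at most $C\Lambda_0$. Cauchy–Schwarz gives the second. ∎

*Remark.* The maximiser satisfies $u^*=\nabla W(u^*)$, and the gradient and Hessian at $0$ are independent. Apply Lemma 3 to bounded continuous non-negative functions of the gradient, and let $n\to\infty$. The law of $u^*$ is then at most $C$ times that of $\zeta$. This is the claim made in Section 2.

On $\mathbb R^n$ or $\ell_2$, define
$$S_j(u)=\sup_{v\ne0}|\partial_jW(u+v)-\partial_jW(u)|/\|v\|.$$

**Lemma 4.** For $u^\circ$ as in Lemma 3 and every $q\ge1$, we have $(\mathbb ES_j(u^\circ)^q)^{1/q}\le C\sqrt{q\lambda_j}$. If $n=d$ and $C_0$ is large enough, then $u^\circ$ is regular with probability at least $1-CT^{-50}$.

*Proof.* We first work at the point $0$. By (8) and (9), the remainder in (R3) has expected supremum at most $C\sqrt{\lambda_j}R^{1+2\beta}$ on $\mathbb B_R$. Sum over dyadic $R\le1$. The supremum of the remainder divided by $\|v\|^{1+\beta}$ then has mean at most $C\sqrt{\lambda_j}$. Together with $\mathbb E\|\nabla\partial_jW(0)\|\le C\sqrt{\lambda_j}$, this controls the part of $S_j(0)$ with $\|v\|\le1$.

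On the shell $2^i\le\|v\|\le2^{i+1}$, the supremum defining $S_j(0)$ has mean at most $C\sqrt{\lambda_j}$ by (8). Its standard deviation is at most $2^{1-i}\sqrt{\lambda_j}$. These deviations are summable over $i\ge0$, so $\mathbb ES_j(0)\le C\sqrt{\lambda_j}$.

All these normalised processes have variance at most $C\lambda_j$. Concentration gives the moment bound at $0$. It also shows that (R1) and (R3) fail with probability at most $Cd\,e^{-L^2/C}$.

Condition (R2) is empty if $k=d$. Otherwise (2) gives $\lambda_{k+1}\le Ck^{-1/\alpha}\le C/L$. For tail vectors the variance is then at most $C\lambda_j/L$. For large $C_0$, the point $0$ is therefore irregular with probability at most $T^{-100}$. Lemma 3 transfers both conclusions to $u^\circ$. ∎

## Supplementary B: Proof of Theorem 1, Upper Bound

By (2), $T^{-1/2}\le\epsilon\le CT^{-(1-\alpha)/2}$. Also $\omega^{-20}<\Lambda_{m-1}\le C\lambda_m^{1-\alpha}$ and $m\le C\lambda_m^{-\alpha}$. So $m$, $1/\lambda_m$ and $1/\tau$ are at most $\omega^C$.

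Exponents of $\omega$ below depend only on $\alpha$ and $\beta$. We choose $\theta$ so small that $\omega^C\epsilon^{\beta/4}\to0$ for each of the finitely many that occur. In particular $\lambda_m\sqrt T\to\infty$ and $m\le d$. Note also that $L^{O(k)}=T^{o(1)}$, because $\alpha<1$.

At level $r$, call a head $x$ *near-optimal* if $\bar\Delta(x)\le Ar^2$. Call it *ambiguous* if, in addition, some near-optimal $x'\in\mathbb R^k$ has $\|x-x'\|_\infty\ge\omega r/2$.

**Lemma 5.** At each level, the expected number of grid points $x$ that are

- near-optimal is at most $T^{o(1)}$;
- ambiguous is at most $T^{o(1)}/\omega$;
- near-optimal with $u(x)$ irregular is at most $T^{-20}$.

*Proof.* The process $\bar W(x)=\max_z[W(x,z)-\|z\|^2/2]$ is stationary. A head $x$ is near-optimal exactly when
$$\bar W(x+v)-\bar W(x)-\tfrac12\|v\|^2-\langle x,v\rangle\le Ar^2\quad\text{for all }v\in\mathbb R^k.$$
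Define
$$E(h,v)=\bar W(v)-\bar W(0)-\tfrac12\|v\|^2-\langle h,v\rangle,\qquad\mathbb H=\{h:\sup_vE(h,v)\le Ar^2\}.$$
The set $\mathbb H$ is convex, and by stationarity $\Pr(x\text{ is near-optimal})=\Pr(x\in\mathbb H)$. The grid is uniformly shifted, so the first expected count is $r^{-k}\mathbb E\operatorname{vol}\mathbb H$. In the same way, the third is $r^{-k}\mathbb E[\operatorname{vol}\mathbb H\cdot\mathbf 1\{u(0)\text{ irregular}\}]$.

Let $M_0=1+(\sum_jS_j(u(0))^2)^{1/2}$ and $g=P_k\nabla W(u(0))$. Keeping the tail fixed at $z(0)$ gives
$$E(h,v)\ge\langle g-h,v\rangle-M_0\|v\|^2/2.$$
Hence $\mathbb H$ lies in a cube of side $r\sqrt{8AM_0}$. By Lemma 4, $\mathbb EM_0^k\le(Ck)^k=T^{o(1)}$. This proves the first claim, and Cauchy–Schwarz proves the third.

Ambiguous heads correspond to points $h\in\mathbb H$ for which $E(h,v)\ge-Ar^2$ for some $v$ and $j$ with $|v_j|\ge\omega r/2$. Moving such an $h$ by more than $4Ar/\omega$ in the direction $-\operatorname{sign}(v_j)\mathbf e_j$ takes it out of $\mathbb H$. So $h$ lies within $4Ar/\omega$ of an end of its chord in direction $j$. These points have total volume at most
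$$k\,(8Ar/\omega)\,(r\sqrt{8AM_0})^{k-1}.$$
This proves the second claim. ∎

Since $\Delta\ge0$, it suffices to analyse a run that is not cut short by the budget, and to charge $T$ rounds to its last point. There are $O(L)$ levels. Let $\mathcal G$ be the event that:

- $u^*$ is regular;
- every level has at most $T^{20}$ near-optimal grid points, and $u(x)$ is regular for each;
- the first $T^{22}$ averages are accurate.

Lemmas 4 and 5 give $\Pr(\mathcal G^c)\le T^{-10}$. All queries lie in $\mathbb B_T$, and $\|\sup_{\mathbb B_T}\Delta\|_2=O(T^2)$. So $\mathcal G^c$ contributes $o(1)$ to the expected regret.

**Lemma 6.** On $\mathcal G$, at every level:

- each candidate starts with $\Delta\le Ar^2$;
- each survivor's head has $\bar\Delta\le8Mkr^2$;
- some survivor's head is within $\ell_\infty$ distance $r/2$ of $x^*=P_ku^*$.

*Proof.* We use induction on the level. By (R1), $\|u^*\|\le M$. At the first level, where $r=M$, (5) at $u^*$ gives the first claim. At later levels a candidate starts within distance $\sqrt{8k}\,r$ of the regular point $u(x')$, where $x'$ is its parent's head. By (5),
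$$\Delta\le2\cdot8Mk(2r)^2+8Mkr^2=Ar^2.$$
All candidate heads are thus near-optimal, and Lemma 1 applies to them.

The grid point nearest to $x^*$ is within $3r/2$ of a previous survivor's head, so it is a candidate. By (5) it has $\bar\Delta\le Mkr^2$. Its score is at least $F(u^*)-(Mk+2)r^2$, and no score exceeds $F(u^*)+r^2$. It therefore survives, and every survivor has $\bar\Delta\le(2Mk+6)r^2\le8Mkr^2$. ∎

Along this induction fewer than $T^{22}$ averages are used. All requested points have norm $\tilde O(1)$, so none is replaced by $0$.

Put $H=-\nabla^2F(u^*)$. On $\mathcal G$ we have $0\preceq H\preceq MI$, and for $\|v\|\le1$,
$$\|\nabla F(u^*+v)+Hv\|\le M\|v\|^{1+\beta},\qquad|\Delta(u^*+v)-\tfrac12v^{\mathsf T}Hv|\le M\|v\|^{2+\beta}.\tag{10}$$

**Lemma 7.** On $\mathcal G$, if the test passes then $\|u^0-u^*\|\le\omega^2r$ and $\|\hat H-H\|\le\omega^{-9}$. If it fails, every survivor's head is ambiguous.

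*Proof.* If the diameter exceeds $\omega r$, every head is at least $\omega r/2$ from another, so all are ambiguous.

Otherwise all heads are within $\ell_\infty$ distance $2\omega r$ of $x^*$. Let $x^0$ be the head of $u^0$, and $z^*$ the tail of $u^*$. By (6) and (5),
$$\tfrac14\|z^*-z(x^0)\|^2\le\Delta(x^0,z^*)\le4Mk\omega^2r^2.$$
Hence $\|u^0-u^*\|\le\omega^2r\le\tau$.

By (10) and accuracy, each estimated entry has error $\tilde O(\tau^\beta)$. The leading block therefore has operator error $\tilde O(\omega^{-11})$. By (R1), the remaining blocks contribute at most $2L\sqrt{\Lambda_m}\le2L\omega^{-10}$. So $\|\hat H-H\|\le\omega^{-9}$.

Suppose the test still fails. Then some unit vector $v$ has $v^{\mathsf T}Hv\le2\omega^{-5}$. By (R2) the tail block of $H$ is at least $I/2$, so
$$\|Q_kv\|/\sqrt2\le\|H^{1/2}v\|+\sqrt M\|P_kv\|.$$
It follows that $\|P_kv\|\ge1/(4\sqrt M)$. By (10), $\Delta(u^*+\omega^2rv)\le r^2$. The head of this point is at $\ell_\infty$ distance at least $\omega^2r/(4\sqrt{Mk})\ge3\omega r$ from $x^*$. Again every survivor's head is ambiguous. ∎

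**Cost of the search.** By Lemma 1, a candidate at level $r$ costs $T^{o(1)}(\epsilon/r^2)\,d\sqrt T$. Lemmas 5–7 bound the expected contributions on $\mathcal G$ as follows.

- Levels up to and including the first test have $r\ge\omega\sqrt\epsilon/2$. They cost at most $T^{o(1)}\omega^{-2}d\sqrt T$.
- Later levels have $r\ge\sqrt\epsilon/2$, with at most $5^k$ candidates per ambiguous point of the preceding level. They cost at most $T^{o(1)}\omega^{-1}d\sqrt T$.
- The last test fails with probability at most $T^{o(1)}/\omega$. Playing $u^0$ then costs at most $TA\epsilon=Ad\sqrt T$.
- The Hessian estimates cost $\tilde O(\omega^C)=o(\sqrt T)$.

The total is $o(d\sqrt T)$.

**Cost of the final step.** Suppose the test passes on $\mathcal G$. Put $w^*=\hat H^{1/2}u^*$. By Lemma 7, $\tilde H=\hat H^{-1/2}H\hat H^{-1/2}$ satisfies $\|\tilde H-I\|\le\omega^{-4}$. By (10), uniformly for $\|w-w^*\|\le\epsilon^{1/4}$,
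$$\Delta=\tfrac12(1+o(1))\|w-w^*\|^2.\tag{11}$$
Lemma 7 places $w^0$ in this range. Since $\Delta(u^0)\le A\omega^2\epsilon$, we get $\|w^0-w^*\|=o(\delta)$. Each probe thus costs $(1+o(1))\delta^2/2$, and all probes together cost at most
$$\tfrac12\sigma\sqrt T\sum_{j\le d}a_j+o(d\sqrt T).\tag{12}$$

Write $w_j^0+\hat D_j=w_j^*+b_j+N_j$. Here $N_j$ is independent Gaussian noise of variance at most $\sigma/(a_j\sqrt T)$, and $b_j$ is the error of the noiseless step. A central difference averages the derivative over a symmetric interval. So (10) gives
$$\|P_mb\|\le\|(I-\tilde H)(w^0-w^*)\|+\omega^C\delta^{1+\beta}=o(\sqrt\epsilon).$$
For $j>m$ we have $w_j=u_j$, and $b_j$ is the average of $\partial_jW(u^0+y\mathbf e_j)-\partial_jW(u^*)$ over $|y|\le\delta$. By (R1),
$$\|Q_mb\|\le L\sqrt{\Lambda_m}\,(\omega^2r+\delta)=o(\sqrt\epsilon).$$

Therefore $\hat w-w^*$ is within $o(\sqrt\epsilon)$ of the vector $V$ with $V_j=a_jN_j-(1-a_j)u_j^*$. By Lemma 2(c),
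$$\mathbb EV_j^2\le a_j\sigma/\sqrt T+(1-a_j)^2\lambda_j=\sigma/\sqrt T.$$
On $\mathcal G$, accuracy and (R1) give $\|V\|=\tilde O(\sqrt\epsilon)$, so (11) applies to $\hat w$. Playing $\hat w$ costs at most $\frac12(1+o(1))\,d\sigma\sqrt T$ in expectation.

Add this to (12). For $j>m$, $\frac12(1+a_j)\sigma\sqrt T$ equals $\psi_T(\lambda_j)$. For $j\le m$ it equals $(1+o(1))\psi_T(\lambda_j)$, uniformly, because $\lambda_m\sqrt T\to\infty$. By Lemma 2(d), restricting to $\mathbb R^d$ adds at most $T\Lambda_d/2=\sum_{j>d}\psi_T(\lambda_j)$. Since $\Psi_T\ge d\sigma\sqrt T/2$, we conclude that $\mathbb ER_T\le(1+o(1))\Psi_T$. ∎

## Supplementary C: Proof of Theorem 1, Lower Bound

Now $u^*$ and $\Delta$ refer to all of $\ell_2$, and $k$ is a fixed integer. Put $\eta_k=(\sum_{j>k}S_j(u^*)^2)^{1/2}$.

**Lemma 8.** Almost surely $\eta_k\to0$ and $\inf_{v\ne0}\Delta(u^*+v)/\|v\|^2>0$. Moreover,
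$$\Delta(u^*+v)\ge\tfrac12\|Q_kv\|^2-\eta_k\|v\|^2\quad\text{for all }v.\tag{13}$$

*Proof.* By continuity and Lemma 2(d), $S_j(u^*)$ is at most the lower limit of its finite-dimensional counterparts. Lemma 4 and Fatou give $\mathbb ES_j(u^*)^2\le C\lambda_j$. Hence $\eta_k\to0$.

Since $\nabla F(u^*)=0$, we have
$$\|Q_k\nabla F(u^*+v)+Q_kv\|\le\eta_k\|v\|.\tag{14}$$
Integrating from $u^*+P_kv$ to $u^*+v$ gives (13). Choose $k$ with $\eta_k\le1/4$. Then (13) and Lemma 2(b) give $\|v\|^2\le(4+2\sum_{j\le k}C_j)\,\Delta(u^*+v)$. ∎

Consider any algorithm, with queries $u_1,\dots,u_T\in\ell_2$ and average query $\bar u$. We may assume $\mathbb ER_T\le\Psi_T=o(T)$. Lemma 8 then implies that $\bar u\to u^*$ in probability.

Let $\tilde u$ maximise $F$ on $\mathbb R^k$, and put
$$\phi(v)=\int\xi e^{-\xi|v|_\lambda^2/2}\rho(d\xi)\in(0,1].$$
Fix $\varepsilon\in(0,1)$. By Lemmas 2(d) and 8, we can choose $\varrho\in(0,1]$ and then $k$ so that, for large $T$, the following event $\mathcal E$ has probability at least $1-\varepsilon$:
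$$\Delta(u)\ge\varrho\|u-u^*\|^2\ \text{ for all }u,\qquad\eta_k\le\varepsilon\varrho,\qquad\phi(\bar u-\tilde u)\ge1-\varepsilon.$$

**A pathwise bound.** Fix $n>k+1$ and let $\Pi=P_n-P_k$. Define
$$z_t=\Pi u_t,\qquad\bar z=\Pi\bar u,\qquad\mathbf N=\sum_t(z_t-\bar z)(z_t-\bar z)^{\mathsf T},\qquad X=\Pi\nabla F(\bar u).$$
We have $\sum_t\|\Pi(u_t-u^*)\|^2=\operatorname{tr}\mathbf N+T\|\Pi(\bar u-u^*)\|^2$. On $\mathcal E$, (14) gives $\|X\|^2\le\|\Pi(\bar u-u^*)\|^2+3\eta_k\|\bar u-u^*\|^2$. Combining these with (13), on $\mathcal E$,
$$\operatorname{tr}\mathbf N+T\|X\|^2\le\sum_t\big[2\Delta(u_t)+5\eta_k\|u_t-u^*\|^2\big]\le(2+5\varepsilon)R_T.\tag{15}$$

**The hidden gradient.** Let $\vartheta=\Pi\nabla W(\tilde u)$. For fixed $x\in\mathbb R^k$ and $j>k$,
$$\operatorname{Cov}(\partial_jW(x),W(u))=\lambda_j\langle u,\mathbf e_j\rangle\,\phi(u-x),$$
which vanishes for $u\in\mathbb R^k$. Condition on $W|_{\mathbb R^k}$, which determines $\tilde u$. Gaussian regression gives
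$$W(u)=W^0(u)+\phi(u-\tilde u)\langle\vartheta,u\rangle.$$
Here $W^0=W$ on $\mathbb R^k$, and $\vartheta\sim\mathcal N(0,\Sigma)$ is independent of $W^0$, with $\Sigma=\operatorname{diag}(\lambda_{k+1},\dots,\lambda_n)$.

Given $W^0$, the algorithm's random seed and its observations, $\vartheta$ is Gaussian with precision
$$\Sigma^{-1}+\sigma^{-2}\sum_t\phi(u_t-\tilde u)^2z_tz_t^{\mathsf T}\ \preceq\ \Sigma^{-1}+\sigma^{-2}(\mathbf N+T\bar z\bar z^{\mathsf T}).$$
Let $\mathcal F$ consist of this information together with $\langle\vartheta,\bar z\rangle$. If $\bar z=0$, use any fixed direction in its place. Given $\mathcal F$, the component $\vartheta'$ of $\vartheta$ in the hyperplane $\bar z^\perp$ is Gaussian. Its precision is at most the compression of $\Sigma^{-1}+\mathbf N/\sigma^2$ to that hyperplane. Moreover, $X$ equals $\phi(\bar u-\tilde u)\vartheta'$ plus an $\mathcal F$-measurable vector.

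Take an orthonormal eigenbasis $v_i$ of the compression of $\Sigma^{-1}$, in increasing order of eigenvalue. By Cauchy interlacing, the $i$th eigenvalue is at most $1/\lambda_{k+i+1}$. With $y_i=v_i^{\mathsf T}\mathbf Nv_i$, it follows that
$$\operatorname{Var}(\langle v_i,X\rangle\mid\mathcal F)\ge\frac{\phi(\bar u-\tilde u)^2}{1/\lambda_{k+i+1}+y_i/\sigma^2},\qquad\sum_iy_i\le\operatorname{tr}\mathbf N.\tag{16}$$

**Restricting to $\mathcal E$.** If $Y$ is Gaussian and $E$ is an event of probability $1-q$, then
$$\mathbb E[Y^2\mathbf 1_E]\ge(1-\sqrt{3q})\operatorname{Var}Y.$$
Indeed, $|Y|$ stochastically dominates $|Y-\mathbb EY|$, and the centred case follows from Cauchy–Schwarz.

Apply this conditionally, with $q=\Pr(\mathcal E^c\mid\mathcal F)$. Whenever $q<1$, the $\mathcal F$-measurable quantity $\phi(\bar u-\tilde u)$ is at least $1-\varepsilon$. By (15), (16) and (7),
$$(2+5\varepsilon)\,\mathbb E[R_T\mid\mathcal F]\ge2(1-\varepsilon)^2(1-\sqrt{3q})_+\sum_{j=k+2}^n\psi_T(\lambda_j).$$
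Take expectations, using $\mathbb E\sqrt q\le\sqrt\varepsilon$, and let $n\to\infty$. The omitted terms total at most $(k+1)\sigma\sqrt T$. This is $o(\Psi_T)$ because $\kappa$ has infinite rank. Letting $T\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎

## Supplementary D: Proof of Theorem 2

We isolate one fine scale of the objective. An algorithm can exploit that scale only near its queries, whereas the true maximum selects among far more than $T$ locations. We do not normalise $c$ in this section.

**Construction.** Fix $\mu$ with $\max(\nu,1)<\mu<2$. Put
$$\chi=\frac{2-\mu}{p-1/2},\qquad\eta=\frac{\min(p-1,1)}{10}.$$
Choose an integer $b$ with $3/b<\chi\eta$ and $b(\mu-1)>\mu$. Let $\ell_i=2^{-b^i}$, and let $\rho$ give mass $\ell_i^{2\mu}$ to $\ell_i^{-2}$. Then $K$ is $\nu$-smooth and $c<\infty$. Also $W=\sum_i\ell_i^\mu Z_i$, where the $Z_i$ are independent with covariances $\exp(-|u-v|_\lambda^2/2\ell_i^2)$.

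Take the least $i$ with $\ell_i^{-\chi\eta}\ge\log T$, and set
$$\ell=\ell_i,\qquad Z=Z_i,\qquad\tau=\ell^\mu,\qquad n=\lceil\ell^{-\chi}\rceil,\qquad\ell'=\ell\sqrt{20\log T}.$$
Then $\tau\ge(\log T)^{-C}$, $\log T\le n^\eta$, and
$$\ell^2n^p\asymp\tau\sqrt n\asymp\tau^2\Lambda_n/\ell^2\to0.\tag{17}$$
Write $W=W_-+\tau Z+W_+$, where $W_-$ collects the coarser scales and $W_+$ the finer ones. Let $F_0=W_--\|u\|^2/2$.

Fix a large constant $R$. By (8) and the growth bound after it, with probability at least $0.99$,
$$\sup_{\mathbb B_{R+1}}|W_+|\le\tau\qquad\text{and}\qquad F\le F(0)-1\text{ outside }\mathbb B_R.\tag{18}$$
With probability at least $0.9$, the field $W_-$ has three properties:

(a) $F_0$ attains its maximum in $\mathbb B_R$;

(b) $|\partial_v^2W_-|\le n^\eta\|v\|^2$ on $\mathbb B_{R+1}$, for all $v$;

(c) $\Gamma:=\mathbb E_Z\max_{\mathbb B_R}(F_0+2\tau Z)-\max F_0\le C\tau\sqrt{n\log n}$.

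Property (a) again follows from the growth bound. For (b), the process $\partial_v^2W_-(u)$ on $\mathbb B_{R+1}\times\mathbb B_1$ has increments at most $C\ell_{i-1}^{-3}(|u-u'|_\lambda+|v-v'|_\lambda)$. By comparison its expected supremum is $O(\ell^{-3/b})=o(n^\eta)$.

For (c), compare $Z(u)$ with $Z(P_nu)+\langle Q_n\zeta,u\rangle/\ell$. The entropy bound gives $\mathbb E\max_{\mathbb B_R}Z(P_nu)\le C\sqrt{n\log n}$. Given $W_-$, the expected increase in $\max F_0$ caused by the linear term is non-negative. By Lemma 2(a), its mean over $W_-$ is $2\tau^2\Lambda_n/\ell^2$. Markov's inequality and (17) give (c).

Condition on such a $W_-$. Define
$$\mathbb S(x)=\{u\in\mathbb B_R:|u-x|_\lambda\le\ell'\},\qquad V=\sup_x\mathbb E_Z\max_{\mathbb S(x)}(F_0+\tau Z),$$
ignoring empty sets. By (a), $V\ge\max F_0$.

**Step 1: no query gets far above $V$.** Reveal $W_-$ and $W_+$ to the algorithm, so that it observes $\tau Z$ in noise. Each query in $\mathbb B_R$ belongs to one of the sets
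$$\mathbb S_t=\mathbb S(u_t)\setminus\bigcup_{t'<t}\mathbb S(u_{t'}).$$
A point of $\mathbb S_t$ has $Z$-correlation at most $T^{-10}$ with each earlier query.

Let $\mathbf y$ be the earlier observations and $\mathbf K$ their correlation matrix under $Z$. The quantity $\mathbf y^{\mathsf T}(\tau^2\mathbf K+\sigma^2I)^{-1}\mathbf y$ is a sum of squared standard normal innovations. With probability $1-o(1)$ it stays below $2T$ throughout the run. Cauchy–Schwarz then bounds the posterior mean of $\tau Z$ on $\mathbb S_t$ by $\sqrt2\,\tau^2T^{-9}/\sigma\le\tau$.

The centred posterior has increments and variance no larger than the prior. Its sum with $F_0$ therefore has conditional expected supremum at most $V$ on $\mathbb S_t$. By concentration and a union bound over $t$, with probability $1-o(1)$ every query in $\mathbb B_R$ satisfies
$$F_0(u_t)+\tau Z(u_t)\le V+3\tau\sqrt{\log T}.\tag{19}$$

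**Step 2: the maximum is far above $V$.** We split off a small independent part of the field, a device used in the study of multiple peaks (Ding et al. 2015). Write $Z=\sqrt{1-q}\,Z'+\sqrt q\,Z''$ with independent copies $Z',Z''$, where $q\in(0,1)$ is chosen below.

Choose $\mathbb S=\mathbb S(x)$ so that the convex function $\varphi(y)=\mathbb E_Z\max_{\mathbb S}(F_0+yZ)$ has $\varphi(\tau)\ge V-\tau$. Then $\varphi(2\tau)-\varphi(\tau)\le\Gamma+\tau$. By convexity,
$$\varphi(\tau\sqrt{1-q})\ge V-\tau-q(\Gamma+\tau).\tag{20}$$

Let $k=\lceil n^{3/4}\rceil$. Random choice gives $e^{\Omega(k)}$ sign vectors $\varsigma\in\{\pm1\}^k$ whose pairwise Hamming distances lie in $[k/4,3k/4]$. To each associate $v\in\mathbb R^k$ with $v_j=3\ell'\varsigma_j/\sqrt{k\lambda_j}$. Distinct vectors satisfy $|v\pm v'|_\lambda\ge3\ell'$. By (17), $\|v\|\le1$ and
$$n^\eta\|v\|^2\le Cn^{2\eta}\ell^2k^p\le C\tau n^{1/4-\eta/2}.$$

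By (b), $F_0(u+v)+F_0(u-v)\ge2F_0(u)-n^\eta\|v\|^2$ on $\mathbb S$. Put $F'=F_0+\tau\sqrt{1-q}\,Z'$. Since $Z'$ is stationary, for at least one choice of sign,
$$\mathbb E\max_{\mathbb S\pm v}F'\ge\varphi(\tau\sqrt{1-q})-C\tau n^{1/4-\eta/2}.$$
Keep that translate for each $v$. The retained translates lie in $\mathbb B_{R+1}$ and are pairwise at $|\cdot|_\lambda$ distance at least $\ell'$.

On each translate, the maximum of $F'$ is within $2\tau$ of its mean with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ this holds for at least half of them. Their maximisers are independent of $Z''$ and are $\ell'$-separated. By the entropy lower bound and concentration, $Z''$ exceeds $c_1\sqrt k$ at one of them with probability $1-o(1)$, for a constant $c_1>0$. On these events, (20) and (c) give
$$\max_{\mathbb B_{R+1}}(F_0+\tau Z)\ge V+c_1\tau\sqrt{qk}-Cq\tau\sqrt{n\log n}-C\tau n^{1/4-\eta/2}.$$
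Choose $q=c_2k/(n\log n)$ with $c_2$ small. The right side is then at least
$$V+c_3\tau n^{1/4}/\sqrt{\log n}\tag{21}$$
for some $c_3>0$.

Since $\sqrt{\log T}\le n^{1/20}$, the bound (21) exceeds (19) by more than $3\tau$. Together with (18), this shows that with probability at least $0.4$ every query has regret at least $\tau$. Hence $\mathbb ER_T\ge0.4\,\tau T\ge T(\log T)^{-C}$. ∎
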